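# Source Identification Versus Statistical Efficiency in Deflationary Multiset Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deflationary multiset Canonical Correlation Analysis (mCCA) performs Joint Blind Source Separation (JBSS) by maximizing a function of the correlation matrix of $K$ canonical variables, one component at a time. We ask whether any continuous objective function can have two properties at once. It should be *identifying*, i.e., recover the sources in almost every model, and *efficient*, i.e., attain the Gaussian Cramér–Rao bound against white interference, as `genvar` does. Near an irreducible correlation matrix $C$, the answer depends on the second-largest eigenvalue of the entrywise square $C\circ C$. If it is below one, some identifying objective is efficient throughout a neighborhood of $C$. If it is above one, none is. The same threshold decides whether $C$ can be the correlation matrix of a spurious optimum of `genvar` or `ssqcor` in an identifiable model. For $K\ge4$ datasets and at least three sources, the loss is unbounded: on certain Gaussian models with two groups of datasets coupled at level $\varepsilon$, every identifying objective needs on the order of $\varepsilon^{-2}$ samples or more, whereas `genvar` needs a bounded number. Finally, we prove that mixing sources increases the negative log-determinant by at most the sharp factor $\lfloor K/2\rfloor$. An identifying objective that is efficient at every irreducible matrix therefore exists exactly when $K\le3$.**

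***Index Terms*—multiset canonical correlation analysis, joint blind source separation, source identification conditions, statistical efficiency, Hadamard product.**

## I. Introduction

When several datasets describe the same phenomenon, multiset Canonical Correlation Analysis (mCCA) [1] selects one linear combination from each so that the selected variables are strongly correlated. In Joint Blind Source Separation (JBSS), these variables serve as estimates of latent sources [2]. Because more than two variables have no canonical measure of correlation, the user must choose an objective function.

Lehmann, Gabrielson, Hasija, and Adali [3] compare the five classical objectives on two separate criteria: whether they identify the sources from exact covariances, and how accurately they estimate them from finitely many samples. In their simulations, `genvar` appears to be best on both. They also suggest inspecting the estimated source covariance matrices to judge whether a method suits the data.

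Earlier theory treats the two criteria separately. Identification conditions for individual mCCA methods are given in [2]–[4], and conditions for identifiability of the model in [5], [6]. The Cramér–Rao bound is derived in [6], and an asymptotic theory of the eigenvector-based method in [7]. Richard et al. [4] show that this method is sensitive to sampling noise when an eigenvalue gap is small. General functions of the correlation matrix appear in [8], and the contrast property that we use is standard in single-dataset separation [9], [10]. Related failures have been observed as block permutations in independent vector analysis [11] and as spurious optima of the entropy contrast [12].

To our knowledge, it has not been asked whether the two criteria are compatible at all when the objective may be chosen freely. We answer this for deflationary mCCA with the following contributions:

- We prove that, near an irreducible matrix $C$, identification and efficiency are compatible if $\lambda_2(C\circ C)<1$ and incompatible if $\lambda_2(C\circ C)>1$.
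- We show that the same threshold separates the matrices that can be spurious outputs of `genvar` and `ssqcor` in identifiable models from those that cannot.
- For at least four datasets and three Gaussian sources, we prove a finite-sample lower bound for every identifying objective, without any differentiability assumption. Its order is attained by `maxvar`.
- We prove a sharp determinant inequality that limits how much `genvar` can prefer a mixture to the sources.

Sections II and III give the notation and background. We present the threshold in Section IV, quantify the cost of giving up either property in Section V, and give examples in Section VI. Section VII concludes. The proofs are in the Appendix.

## II. Notation

Let $K\ge2$, and let $\mathcal C$ be the set of positive definite $K\times K$ correlation matrices, viewed as an open subset of $\mathbb R^{K(K-1)/2}$. A *hollow* matrix is symmetric with zero diagonal. A symmetric matrix is *irreducible* if no reordering makes it block-diagonal. Two matrices $C,C'$ are *sign-equivalent* if $C'=SCS$ for a diagonal $S$ with entries $\pm1$.

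We write $\circ$ for the entrywise product, $\lambda_1\ge\dots\ge\lambda_K$ for eigenvalues, $L^+$ for the pseudoinverse, and $\|\cdot\|_{\max}$ for the largest absolute entry. The all-ones vector is $\mathbf 1$, and $e_k$ is the $k$th unit vector. The vector of diagonal entries of $M$ is $\operatorname{diag}(M)$, and $\operatorname{Diag}(z)$ is the diagonal matrix built from $z$. For symmetric matrices, $\operatorname{diag}(AB)=(A\circ B)\mathbf 1$. The mean over $V$ i.i.d. samples is $\widehat{\mathbb E}$.

## III. Background

### A. Deflationary mCCA under the JBSS model

The datasets are $x^{[k]}=A^{[k]}s^{[k]}\in\mathbb R^N$, $k=1,\dots,K$, with invertible $A^{[k]}$ and zero-mean sources. The Source Component Vectors (SCVs) $s_n=(s_n^{[1]},\dots,s_n^{[K]})^{\mathsf T}$ are mutually uncorrelated and have covariance matrices $C_n\in\mathcal C$. We call $(C_1,\dots,C_N)$ the *model*. Irreducibility of the $C_n$ is Assumption (A4) of [3]. Under it, the model is identifiable from second-order statistics when no two $C_n$ are sign-equivalent [5], [6].

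A Canonical Component Vector (CCV) consists of one unit-variance linear combination from each dataset. Hence, for diagonal matrices $D_n$ with $\sum_nD_n^2=I$,

$$u=\sum_{n=1}^N D_ns_n,\qquad C_u=\sum_{n=1}^N D_nC_nD_n. \tag{1}$$

The CCV is *pure* if it equals one SCV up to the signs of its entries.

An *objective* is a continuous function $\mathcal J:\mathcal C\to\mathbb R$ that takes equal values on sign-equivalent matrices. Deflationary mCCA maximizes $\mathcal J(C_u)$, restricts each dataset to the variables uncorrelated with its extracted one, and repeats. The methods `maxvar`, `minvar`, `genvar`, and `ssqcor` correspond to

$$\lambda_1(C),\qquad -\lambda_K(C),\qquad f_{\rm gen}(C)=-\log\det C,\qquad f_{\rm ssq}(C)=\tfrac12\|C-I\|_F^2 .$$

A function that depends on signs, such as `sumcor` with unit variances, is covered by first maximizing it over the signs.

### B. Identifying objectives

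**Definition 1.** An objective is *identifying* if, for every $N\ge2$ and Lebesgue-almost every model, every global maximizer of $\mathcal J(C_u)$ is pure.

Removing a pure CCV leaves a model with $N-1$ SCVs. An identifying objective therefore achieves JBSS in almost every model.

**Lemma 1** (Necessary conditions). *Let $\mathcal J$ be identifying.*

1. *In every model, $\mathcal J(C_u)\le\max_n\mathcal J(C_n)$. In particular, the sublevel sets of $\mathcal J$ are convex.*
2. *$\mathcal J$ is not constant on any nonempty open set.*
3. *For each $X\in\mathcal C$ there is a symmetric $\Gamma$ with $\operatorname{diag}(\Gamma X)=0$ such that, for $Y\in\mathcal C$,*

$$\mathcal J(Y)\le\mathcal J(X)\ \Rightarrow\ \Gamma\circ Y\succeq0,\qquad \operatorname{tr}(\Gamma Y)=0\ \Rightarrow\ \mathcal J(Y)\ge\mathcal J(X). \tag{2}$$

**Lemma 2** (A sufficient condition). *Let $\mathcal G$ be a nonempty compact set of pairs $(\alpha,G)$ with $\alpha\in\mathbb R$ and $G$ symmetric and irreducible. Then $\mathcal J(X)=\max_{\mathcal G}\,[\alpha-\lambda_K(G\circ X)]$ is identifying.*

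The proofs are given in Appendix A. Taking $G=\mp\mathbf 1\mathbf 1^{\mathsf T}$ shows that `maxvar` and `minvar` are identifying.

### C. Efficient objectives

With finitely many samples, $C_u$ is replaced by the sample correlation matrix. We write an estimate of $s_1$ as

$$u^{[k]}\propto s_1^{[k]}+\sum_{n\ge2}\theta_n^{[k]}s_n^{[k]},$$

so that $\theta_n\in\mathbb R^K$ is the leakage from the $n$th SCV. If $\mathcal J$ is differentiable at $C$, there is a unique symmetric matrix $\Gamma=\Gamma_{\mathcal J}(C)$ with

$$d\mathcal J(C)[\Delta]=-\operatorname{tr}(\Gamma\Delta)\ \text{ for hollow }\Delta,\qquad \operatorname{diag}(\Gamma C)=0. \tag{3}$$

For `genvar`, $\Gamma=P-I$, where $P=C^{-1}$.

**Proposition 1.** *Let the SCVs be independent and Gaussian, and let $C_1=C$ be irreducible. Suppose that $\mathcal J$ is twice continuously differentiable near $C$ and that $\Gamma\circ C_n\succ0$ for $n\ge2$. With probability tending to one, the sample objective has a local maximizer near $s_1$. For this maximizer, $\sqrt V\theta_n$ is asymptotically normal with mean zero and covariance*

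$$(\Gamma\circ C_n)^{-1}\big((\Gamma C\Gamma)\circ C_n\big)(\Gamma\circ C_n)^{-1}. \tag{4}$$

*For white interference, i.e., $C_n=I$, the variances satisfy*

$$\frac{(\Gamma C\Gamma)_{kk}}{\Gamma_{kk}^2}\ \ge\ \frac1{P_{kk}-1}. \tag{5}$$

*Equality holds for all $k$ if and only if $\Gamma$ is a positive multiple of $P-I$.*

The proof is given in Appendix B. The Fisher information per sample for a pair of Gaussian SCVs is $\left[\begin{smallmatrix}P\circ C_n&I\\ I&C_n^{-1}\circ C\end{smallmatrix}\right]$ [6]. For $C_n=I$, the right side of (5) is therefore the Cramér–Rao bound.

**Definition 2.** An objective is *efficient at* an irreducible $C$ if it is twice continuously differentiable near $C$, all $\Gamma_{kk}$ are positive, and equality holds in (5) for all $k$.

Thus `genvar` is efficient at every irreducible matrix. White interference is only a benchmark. An efficient objective has the same covariance (4) as `genvar` for every admissible $C_n$. If (5) is strict for some $k$, the objective is less accurate than `genvar` in that dataset for all $C_n$ close to $I$.

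## IV. A spectral threshold

### A. Compatibility of identification and efficiency

**Theorem 1.** *Let $C\in\mathcal C$ be irreducible.*

1. *If $\lambda_2(C\circ C)<1$, there is an identifying objective that equals a negative power of the determinant near $C$. It is efficient throughout a neighborhood of $C$.*
2. *If $\lambda_2(C\circ C)>1$, no identifying objective is efficient throughout a neighborhood of $C$.*

The proof is given in Appendix D. In the first case, the objective depends on $C$, but it identifies almost every model, including those far from $C$.

### B. Spurious optima of `genvar` and `ssqcor`

Although `genvar` and `ssqcor` are different functions, one test on the output serves both.

**Theorem 2.** *Let $f$ be $f_{\rm gen}$ or $f_{\rm ssq}$, and let $C\in\mathcal C$ be irreducible.*

1. *Let $\lambda_2(C\circ C)<1$. In every model in which no two $C_n$ are sign-equivalent, every local maximizer of $f(C_u)$ with $C_u=C$ is pure.*
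2. *Let $\lambda_2(C\circ C)>1$. There are models with $N=2$, whose two matrices are irreducible, not sign-equivalent, and arbitrarily close to $C$, with the following property. Every global maximizer of $f(C_u)$ has $C_u$ sign-equivalent to $C$, and in every dataset both of its weights are arbitrarily close to $1/\sqrt2$ in modulus.*

The proof is given in Appendix E. The first statement concerns local maximizers, so it does not require that an algorithm has found the global optimum. The failure in the second statement is mixing within each dataset, so realigning components across datasets cannot repair it.

## V. The cost of each choice

### A. Insisting on identification

Define the error of an estimate of $s_1$ as $e(u)=\min\{1,\max_{k,n}|\theta_n^{[k]}|\}$, with $e(u)=1$ if some coefficient of $s_1$ vanishes. Let $C_0(b)\in\mathcal C$ be block-diagonal with two blocks. The first has size two and correlation $1/2$. The second has size $K-2$ and all correlations equal to $b$.

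**Theorem 3.** *Let $K\ge4$ and $N\ge3$, and let $\mathcal J$ be identifying. After renumbering the datasets, there is $b>0$ with the following property. For every $p<1$ there are $c,c',\varepsilon_0,V_0>0$ such that, whenever $0\le\varepsilon\le\varepsilon_0$, $V\ge V_0$, and the SCVs are independent and Gaussian with*

$$\|C_1-C_0(b)\|_{\max}\le\varepsilon,\qquad \|C_n-I\|_{\max}\le\varepsilon\quad(n\ge2),$$

*$s_1$ is the SCV with the largest value of $\mathcal J$, and with probability at least $p$:*

1. *some global maximizer of the sample objective $\mathcal J$ has $e(u)\ge c/(1+\varepsilon\sqrt V)$;*
2. *every global maximizer of sample `genvar` has $e(u)\le c'/\sqrt V$;*
3. *if $\varepsilon>0$ and the entries of $C_1$ between the two blocks equal $\varepsilon$, every global maximizer of sample `maxvar` has $e(u)\le c'/(\varepsilon\sqrt V)$.*

The proof is given in Appendix F. For $V_0\le V\le\varepsilon^{-2}$, the lower bound is a constant, while the error of `genvar` decays at the usual rate uniformly in $\varepsilon$. The third statement shows that the order $\varepsilon^{-2}$ of the required sample size cannot be raised in general.

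### B. Insisting on efficiency

**Theorem 4.** *Order the SCVs so that $\det C_1\le\dots\le\det C_N$, and let $m=\min\{N,\lfloor K/2\rfloor\}$. Every CCV satisfies*

$$\det C_u\ \ge\ \det C_1\cdots\det C_m. \tag{6}$$

*Equality can occur for any prescribed determinants. If $K\le3$ and the $C_n$ are irreducible with distinct determinants, `genvar` achieves JBSS.*

The proof is given in Appendix G. Thus mixing raises $f_{\rm gen}$, which is twice the Gaussian mutual information across datasets, by at most the factor $\lfloor K/2\rfloor$.

**Corollary 1.** *An identifying objective that is efficient at every irreducible matrix exists if and only if $K\le3$.*

For $K\le3$, `genvar` is such an objective by Theorem 4. For $K\ge4$, irreducible matrices close to $C_0(b)$ have $\lambda_2(C\circ C)>1$, and Theorem 1 applies.

## VI. Examples

*One common factor.* Let $c_{kl}=m_km_l$ for $k\ne l$, with $0<|m_k|<1$. Then $C\circ C$ is a rank-one matrix plus $\operatorname{Diag}(1-m_k^4)$, so $\lambda_2(C\circ C)<1$.

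*A four-dataset obstruction.* Suppose that four datasets satisfy

$$|c_{12}c_{34}|>|c_{13}c_{24}|+|c_{14}c_{23}|. \tag{7}$$

Call these three terms $x,y,z$. The corresponding $4\times4$ block of $C\circ C-I$ has trace zero and determinant $(x+y+z)(x-y-z)(x-y+z)(x+y-z)>0$. It thus has two positive eigenvalues, and $\lambda_2(C\circ C)>1$ by interlacing.

*The simulation model of [3].* There $C=\alpha LL^{\mathsf T}+(1-\alpha)I$, where the rows of $L$ are independent uniform unit vectors in $\mathbb R^R$. Let $0<\alpha<1$.

- If $R=1$, then $\lambda_2(C\circ C)=1-\alpha^2<1$.
- If $R\ge2$, four rows satisfy (7) with a probability $p_R>0$, since it suffices that two are near $e_1$ and two are near $e_2$. Hence $\lambda_2(C\circ C)>1$ with probability at least $1-(1-p_R)^{\lfloor K/4\rfloor}$.

For many datasets, the two properties therefore conflict in the regime $R\ge2$, where [3] finds `genvar` superior to `maxvar`. This does not contradict those simulations. Theorem 2 says that the same outputs could also have come from mixtures in other models.

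## VII. Summary and Discussion

We have shown that, for four or more datasets, no deflationary mCCA objective is both identifying and everywhere efficient. The conflict is located by one eigenvalue of the squared correlations. Our results suggest the following use of the methods:

- For $K\le3$, `genvar` has both properties.
- For $K\ge4$, one can compute $\lambda_2(C_u\circ C_u)$ from the output of `genvar` or `ssqcor`. With exact covariances and an identifiable model, a value below one certifies that a local maximizer is pure. For an irreducible output with a value above one, no test based on $C_u$ alone can certify this.
- If identification in almost every model is required, no redesign of the objective avoids the sample cost in Theorem 3.

We have not decided the boundary case $\lambda_2(C\circ C)=1$. Our impossibility results concern a single fixed objective that extracts one CCV at a time. They do not apply to methods that estimate all SCVs jointly, such as Gaussian independent vector analysis [13], or to procedures that switch objectives.

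## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* 1) The inequality holds on a dense set of models and extends by continuity. Scalar matrices $D_n$ give the convexity.

2) If $\mathcal J$ were constant on a ball, then $(s_1+s_2)/\sqrt2$ would be a global maximizer for all $C_1,C_2$ in that ball.

3) Let $\mathcal S=\{Y:\mathcal J(Y)\le\mathcal J(X)\}$. Suppose that $\mathcal S$ contains a ball centered at $X$. By 2), $\mathcal J<\mathcal J(X)$ on an open subset $\mathcal B$ of that ball. By 1), $\mathcal J=\mathcal J(X)$ on $2X-\mathcal B$, which contradicts 2).

So $X$ is a boundary point of $\mathcal S$, and there is a hollow $W\ne0$ with $\operatorname{tr}(WY)\le\operatorname{tr}(WX)$ on $\mathcal S$. Put $\Gamma=\operatorname{Diag}(\operatorname{diag}(WX))-W$. Then $\operatorname{diag}(\Gamma X)=0$ and $\operatorname{tr}(\Gamma Y)=\operatorname{tr}(W(X-Y))$. This is nonnegative on $\mathcal S$ and positive in its interior, which gives the second implication in (2).

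For the first, let $Y\in\mathcal S$ and $w\in\mathbb R^K$, and put $D_2=t\operatorname{Diag}(w)$, $D_1=(I-D_2^2)^{1/2}$. By 1) and $\operatorname{diag}(\Gamma X)=0$,

$$0\le\operatorname{tr}\big(\Gamma(D_1XD_1+D_2YD_2)\big)=t^2w^{\mathsf T}(\Gamma\circ Y)w+O(t^4).\qquad\square$$

This separation argument is a diagonal analogue of one used in matrix convexity [14].

*Proof of Lemma 2.* The function $\mathcal J(X)$ is the maximum of $\alpha-x^{\mathsf T}(G\circ X)x$ over $\mathcal G$ and unit vectors $x$. It is convex, continuous, and sign-invariant. Call a maximizing $x$ *active* at $X$.

Suppose that an active $x$ has a zero entry. By irreducibility, there are $k,l$ with $x_k=0$ and $G_{kl}x_l\ne0$. Any change of the entry $X_{kl}=X_{lk}$ preserves $x^{\mathsf T}(G\circ X)x$ but makes $x$ cease to be an eigenvector, so it strictly increases $\mathcal J$. Thus $X$ is the unique minimizer of $\mathcal J$ on a line parallel to a coordinate axis. Such points form a null set by Fubini's theorem.

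If an active $x$ has no zero entry, then $\mathcal J$ has a nonconstant affine minorant that touches it at $X$. In neither case is $\mathcal J$ locally constant. Each level set therefore lies in the boundary of a convex set and is null.

Consequently, in almost every model we have, after renumbering, $\mathcal J(C_1)>\mathcal J(C_n)$ for $n\ge2$, and no vector active at $C_1$ has a zero entry. Let $u$ be a maximizer and let $x$ be active at $C_u$. Then

$$\mathcal J(C_1)\le\mathcal J(C_u)=\sum_n\big[\alpha\|D_nx\|^2-(D_nx)^{\mathsf T}(G\circ C_n)D_nx\big]\le\sum_n\|D_nx\|^2\mathcal J(C_n).$$

Since $\sum_n\|D_nx\|^2=1$, we get $D_nx=0$ for $n\ge2$, and $D_1x$ is active at $C_1$. Hence $x$ has no zero entry, and $D_n=0$ for $n\ge2$. $\square$

### B. Proof of Proposition 1

Let $\Theta_n=\operatorname{Diag}(\theta_n)$. The population correlation matrix of $u$ is

$$C+\sum_{n\ge2}\big[\Theta_nC_n\Theta_n-\tfrac12(\Theta_n^2C+C\Theta_n^2)\big]+O(\|\theta\|^4).$$

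By (3), the population objective is

$$\mathcal J(C)-\sum_{n\ge2}\theta_n^{\mathsf T}(\Gamma\circ C_n)\theta_n+O(\|\theta\|^4). \tag{8}$$

The sample gradient with respect to $\theta_n$ at $\theta=0$ is $-2\widehat{\mathbb E}\{(\Gamma s_1)\circ s_n\}+o_p(V^{-1/2})$; the term from normalization drops out by (3). The random vector $(\Gamma s_1)\circ s_n$ has mean zero and covariance $(\Gamma C\Gamma)\circ C_n$. The implicit function theorem and the central limit theorem give (4).

For (5), let $g=\Gamma e_k$. Since $g^{\mathsf T}Ce_k=0$, we have $\Gamma_{kk}=g^{\mathsf T}C(P-I)e_k$. The Cauchy–Schwarz inequality gives $\Gamma_{kk}^2\le g^{\mathsf T}Cg\,(P_{kk}-1)$, with equality exactly when $g=c_k(P-I)e_k$, where $c_k>0$. If this holds for all $k$, symmetry gives $c_k=c_l$ whenever $P_{kl}\ne0$. As $P$ is irreducible, all $c_k$ agree. $\square$

### C. Two auxiliary results

Let $f$ be $f_{\rm gen}$ or $f_{\rm ssq}$, let $C$ be irreducible, and put $\Gamma=\Gamma_f(C)$ and $L=\Gamma\circ C$. For hollow $\Delta$, let $r(\Delta)=\operatorname{diag}(\Gamma\Delta)$. Then

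$$f(C+\Delta)=f(C)-\mathbf 1^{\mathsf T}r(\Delta)+q(\Delta)+O(\|\Delta\|^3), \tag{9}$$

where $q(\Delta)=\frac12\operatorname{tr}(P\Delta P\Delta)$ for `genvar` and $q(\Delta)=\frac12\operatorname{tr}\Delta^2$ for `ssqcor`. Both forms are positive definite. Define

$$h(\Delta)=q(\Delta)-r(\Delta)^{\mathsf T}L^+r(\Delta),\qquad \mathcal T=\{\Delta\text{ hollow}:\mathbf 1^{\mathsf T}r(\Delta)=0\}.$$

**Lemma 3.**

1. *$L\succeq0$, and its kernel is spanned by $\mathbf 1$.*
2. *If $\lambda_2(C\circ C)<1$, then $h$ is positive definite on $\mathcal T$. If $\lambda_2(C\circ C)>1$, then $h$ takes a negative value on $\mathcal T$.*
3. *Let $M$ be symmetric with $\operatorname{diag}(\Gamma M)=0$. Put $z=-\frac12\operatorname{diag}(M)$, $Z=\operatorname{Diag}(z)$, and $\Delta=M+ZC+CZ$. Then $r(\Delta)=Lz$, so $\Delta\in\mathcal T$, and the correlation matrices*

$$C(t)=(I-2tZ)^{-1/2}(C+tM)(I-2tZ)^{-1/2}=C+t\Delta+t^2\Delta_2+O(t^3) \tag{10}$$

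*satisfy $\operatorname{tr}(\Gamma\Delta_2)=z^{\mathsf T}Lz$ and $f(C(t))=f(C)+t^2h(\Delta)+O(t^3)$.*

*Proof.* 1) For `ssqcor`, put $A=C-I$ and $a=(A\circ A)\mathbf 1$. Then $\Gamma=\operatorname{Diag}(a)-A$, and $L=\operatorname{Diag}(a)-A\circ A$ is the Laplacian of a connected graph. For `genvar`, $L=P\circ C-I$, and the claim is Fiedler's inequality [15]. Indeed, for $Z=\operatorname{Diag}(z)$,

$$z^{\mathsf T}Lz=\tfrac12\|C^{-1/2}(ZC-CZ)C^{-1/2}\|_F^2 ,$$

which vanishes only for constant $z$.

2) Let $H=C\circ C\succ0$. For $y\in\mathbb R^K$ and $Y=\operatorname{Diag}(y)$, define a hollow matrix $\Delta_y$ and a symmetric matrix $E$ as follows.

- For `genvar`: $\Delta_y=CXC+YC+CY$ with $X=\operatorname{Diag}(-2H^{-1}y)$, and $E=H^{-1}-I$.
- For `ssqcor`: $\Delta_y=-(YA+AY)$, and $E=I-H$.

Put $Q=L-2E$, and let $q(\cdot,\cdot)$ be the bilinear form of $q$. In both cases,

$$r(\Delta_y)=Qy,\qquad q(\Delta,\Delta_y)=y^{\mathsf T}r(\Delta)\quad\text{for all hollow }\Delta. \tag{11}$$

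For `genvar`, these follow from $P\Delta_y=XC+PYC+Y$ and $P\Delta_yP=X+PY+YP$. For `ssqcor`, they follow from $r(\Delta)=-\operatorname{diag}(A\Delta)$ and $Q=\operatorname{Diag}(a)+A\circ A$.

In particular, $y^{\mathsf T}Qy=q(\Delta_y)\ge0$; for `genvar` this is an inequality of Styan [16]. Since $L\mathbf 1=0$, it follows that $\mathbf 1^{\mathsf T}E\mathbf 1\le0$. The positive and negative eigenvalues of $E$ correspond to the eigenvalues of $H$ below and above one, respectively.

*Case $\lambda_2(H)<1$.* Take $0\ne\Delta\in\mathcal T$ and write $r(\Delta)=Lz$. If $z$ is constant, then $h(\Delta)=q(\Delta)>0$. Otherwise, the plane spanned by $z$ and $\mathbf 1$ meets a $(K-1)$-dimensional subspace on which $E$ is positive definite. The intersection does not contain $\mathbf 1$, so some $y=z+\beta\mathbf 1$ has $y^{\mathsf T}Ey>0$. From $q(\Delta-\Delta_y)\ge0$ and (11),

$$h(\Delta)\ge2y^{\mathsf T}Lz-y^{\mathsf T}Qy-z^{\mathsf T}Lz=y^{\mathsf T}(L-Q)y=2y^{\mathsf T}Ey>0 .$$

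*Case $\lambda_2(H)>1$.* Now $E$ is negative definite on a plane. Choose $y\ne0$ in it with $\mathbf 1^{\mathsf T}Qy=0$. Then $\Delta_y\in\mathcal T$, and $Qy=Lz$ for some $z$. Since $z^{\mathsf T}Lz\ge2y^{\mathsf T}Lz-y^{\mathsf T}Ly$,

$$h(\Delta_y)=y^{\mathsf T}Qy-z^{\mathsf T}Lz\le y^{\mathsf T}(L-Q)y=2y^{\mathsf T}Ey<0 .$$

3) We have $\operatorname{diag}(\Gamma ZC)=Lz$ and $\operatorname{diag}(\Gamma CZ)=0$, so $r(\Delta)=Lz$. Expanding (10) gives

$$\Delta_2=ZM+MZ+ZCZ+\tfrac32(Z^2C+CZ^2).$$

Only $ZCZ$ contributes to $\operatorname{tr}(\Gamma\Delta_2)$, and it contributes $z^{\mathsf T}Lz$. Now apply (9). $\square$

For `ssqcor`, the condition in 2) is related to the classical fact that the square root of a quadratic form with nonnegative coefficients and one positive eigenvalue is concave on the positive orthant; see [17].

Our second tool is a standard form of Jensen's inequality. Both objectives are $f=\operatorname{tr}\psi$ with $\psi$ strictly convex.

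**Lemma 4.** *Every CCV satisfies $f(C_u)\le\sum_n\operatorname{tr}(D_n^2\psi(C_n))$. Equality requires $C_nD_n=D_nC_u$ for all $n$.*

*Proof.* Stack the $D_n$ into the isometry $U$, and let $B=\operatorname{blkdiag}(C_1,\dots,C_N)$, so that $C_u=U^{\mathsf T}BU$. For orthonormal eigenvectors $x_i$ of $C_u$, we have $\psi(\lambda_i(C_u))\le(Ux_i)^{\mathsf T}\psi(B)Ux_i$, with equality only if $BUx_i=\lambda_i(C_u)Ux_i$. Sum over $i$. $\square$

### D. Proof of Theorem 1

Throughout, $f=f_{\rm gen}$.

1) For $\tau>0$, $A\in\mathcal C$ near $C$, and small hollow $\Delta$, define

$$\Phi(A,\Delta)=e^{\tau(f(A+\Delta)-f(A))}-1+\tau K\,\lambda_K\big((A^{-1}-I)\circ(A+\Delta)\big).$$

By Lemma 3, zero is a simple smallest eigenvalue of $(A^{-1}-I)\circ A$, with eigenvector $\mathbf 1$. Hence $\Phi$ is analytic near $(C,0)$. With $r,q,h,L$ taken at $A$, second-order eigenvalue perturbation gives

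$$K\lambda_K\big((A^{-1}-I)\circ(A+\Delta)\big)=\mathbf 1^{\mathsf T}r-r^{\mathsf T}L^+r+O(\|\Delta\|^3).$$

Together with (9), this yields

$$\Phi(A,\Delta)=\tau\Big[h(\Delta)+\frac\tau2\big(\mathbf 1^{\mathsf T}r(\Delta)\big)^2\Big]+O(\|\Delta\|^3).$$

At $A=C$, the form $h$ is positive definite on the hyperplane $\mathcal T$, so the bracket is positive definite for large $\tau$. Fix such a $\tau$. By continuity, there is a closed ball $\mathcal U$ of irreducible matrices around $C$ such that $\Phi(A,X-A)\ge0$ for all $A,X\in\mathcal U$. Define, for all $X\in\mathcal C$,

$$\mathcal J(X)=\max_{A\in\mathcal U}\ e^{\tau f(A)}\Big[1-\tau K\lambda_K\big((A^{-1}-I)\circ X\big)\Big].$$

This objective is identifying by Lemma 2. For $X\in\mathcal U$, every term is at most $e^{\tau f(X)}$, with equality at $A=X$. Thus $\mathcal J=\det^{-\tau}$ on $\mathcal U$, and Proposition 1 gives efficiency in its interior.

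2) Suppose that an identifying $\mathcal J$ is efficient near $C$. By Proposition 1, its gradient is there a positive multiple of the nonvanishing gradient of $f$. In local coordinates that include $f$, it is therefore a strictly increasing function of $f$ alone.

By Lemma 3, choose $\Delta\in\mathcal T$ with $h(\Delta)<0$, and $z\perp\mathbf 1$ with $Lz=r(\Delta)$. The matrix $M=\Delta-ZC-CZ$ has $\operatorname{diag}(M)=-2z$ and $\operatorname{diag}(\Gamma M)=0$. For small $t>0$, set

$$C_1=C(t),\quad C_2=C(-t),\quad D_1=\big(\tfrac12I-tZ\big)^{1/2},\quad D_2=\big(\tfrac12I+tZ\big)^{1/2}. \tag{12}$$

Then $D_1C_1D_1=\frac12(C+tM)$ and $D_2C_2D_2=\frac12(C-tM)$, so $C_u=C$. By Lemma 3, both $f(C_1)$ and $f(C_2)$ are smaller than $f(C)$. The same then holds for $\mathcal J$, contradicting Lemma 1. $\square$

### E. Proof of Theorem 2

1) Let $u$ be a local maximizer with $C_u=C$, and put $M_n=D_nC_nD_n$. Multiply the $k$th entry of $D_n$ by $1+t$ and renormalize. By (3), the derivative of $f$ at $t=0$ is $-2(\Gamma M_n)_{kk}$. Hence $\operatorname{diag}(\Gamma M_n)=0$.

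Next multiply all of $D_n$ by $\sqrt{1+t}$ and renormalize. This gives the curve (10) with $M=M_n$. Local maximality forces $h(\Delta)\le0$, so $\Delta=0$ by Lemma 3. Then $Lz=0$, so $z$ is constant and $M_n=p_nC$, $D_n^2=p_nI$ for a scalar $p_n\ge0$. Every $C_n$ with $p_n>0$ is thus sign-equivalent to $C$. There is only one such $n$, so $u$ is pure.

2) We use the model (12), constructed for the given $f$. The proof consists of three steps.

*Step 1: The model and a critical point.* For small $t$, both matrices are irreducible. If they were sign-equivalent for arbitrarily small $t$, a fixed sign matrix would relate them along a sequence and satisfy $SCS=C$. Then $S=\pm I$ and $C(t)=C(-t)$, which is impossible because $\Delta\ne0$.

Parametrize all CCVs by $D_1=\operatorname{Diag}(\cos\vartheta_k)$ and $D_2=\operatorname{Diag}(\sin\vartheta_k)$, and write $F_t(\vartheta)=f(C_u)$. This function is even and $\pi$-periodic in each coordinate. The weights in (12) correspond to $\vartheta_k^*=\pi/4+tz_k+O(t^3)$. This is a critical point, because $\operatorname{diag}(\Gamma(C\pm tM))=0$ and no weight vanishes.

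*Step 2: Localization.* At $t=0$, Lemma 4 gives $F_0\le f(C)$. Equality requires $(\cos\vartheta_k,\sin\vartheta_k)$ and $(\cos\vartheta_l,\sin\vartheta_l)$ to be parallel whenever $c_{kl}\ne0$. By irreducibility, all angles then agree modulo $\pi$. For small $t$, every global maximizer is therefore, modulo $\pi$, of the form $\varphi\mathbf 1+w$ with $w\perp\mathbf 1$ and $w\to0$ as $t\to0$.

*Step 3: Expansion.* By (10), the entries of $C_u$ are

$$\big(c_{kl}+t^2(\Delta_2)_{kl}\big)\cos(w_k-w_l)+t\Delta_{kl}\cos(2\varphi+w_k+w_l)+O(t^3).$$

Inserting this into (9) gives

$$F_t-f(C)=t^2h(\Delta)\cos^22\varphi-(w-tz\sin2\varphi)^{\mathsf T}L(w-tz\sin2\varphi)+O\big((t+\|w\|)^3\big).$$

Since $\max F_t\ge f(C)$, global maximizers satisfy $\|w\|=O(t)$. Put $w=t\omega$. Then $(F_t-f(C))/t^2$ extends analytically to $t=0$, where it equals

$$h(\Delta)\cos^22\varphi-(\omega-z\sin2\varphi)^{\mathsf T}L(\omega-z\sin2\varphi).$$

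As $h(\Delta)<0$, the only maximizers of this limit, with $\varphi$ taken modulo $\pi$, are $(\varphi,\omega)=\pm(\pi/4,z)$, and they are nondegenerate. For small $t$, all global maximizers therefore lie in two neighborhoods on which the function is strictly concave. These contain the critical points $\pm\vartheta^*$, which are hence the only global maximizers modulo $\pi$. $\square$

### F. Proof of Theorem 3

The proof consists of five steps. The constants in $O(\cdot)$ do not depend on $\varepsilon$, $V$, or the model.

*Step 1: Choice of $b$.* The identity is the average of all matrices $SYS$, so $\mathcal J(I)\le\mathcal J(Y)$ for all $Y$. By Lemma 1, the set $\{\mathcal J=\mathcal J(I)\}$ is convex with empty interior. It therefore cannot contain $I+\frac12(e_ke_l^{\mathsf T}+e_le_k^{\mathsf T})$ for all pairs $k<l$. Renumber the datasets so that it misses this matrix for the pair $(1,2)$.

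By continuity, choose $0<b<1/(3K)$ and then $0<\delta_0\le b$ such that, with $C_0=C_0(b)$,

$$\|X-C_0\|_{\max}\le\delta_0,\quad\|Y-I\|_{\max}\le3b\quad\Longrightarrow\quad\mathcal J(Y)<\mathcal J(X). \tag{13}$$

All such unit-diagonal symmetric $Y$ are positive definite. For $\varepsilon\le\delta_0$, (13) shows that $s_1$ has the largest value of $\mathcal J$.

*Step 2: A good event.* Let $R$ and $\widehat R$ be the true and sample covariance matrices of all $NK$ sources. For $k\ge3$, let $\Xi_k$ be the $2\times2$ matrix with entries $\widehat{\mathbb E}\{s_n^{[k]}s_1^{[l]}\}$, $n\in\{2,3\}$, $l\in\{1,2\}$. For suitable $c_1,c_2>0$, small $\varepsilon$, and large $V$, with probability at least $p$,

$$\|\widehat R-R\|\le c_1V^{-1/2},\qquad\sigma_{\min}(\Xi_k)\ge c_2V^{-1/2}\quad(k\ge3).$$

The first bound follows from Chebyshev's inequality. For the second, whiten $(s_1^{[1]},s_1^{[2]})$. The law of $\sqrt V\,\Xi_k$ then no longer depends on the model, and it converges to that of a standard Gaussian matrix. We work on this event, where $\widehat R\succ0$, and put $\eta=\varepsilon+V^{-1/2}$.

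*Step 3: The supporting matrix.* Suppose that all global maximizers have error at most a small $\delta$. Take one of them, $u$, with positive coefficients $a_k$ of $s_1^{[k]}$, and let $X$ be its sample correlation matrix. For small $\delta$ and $\eta$, we have $a_k\in[\frac12,2]$ and $\|X-C_0\|_{\max}\le\delta_0$. Moreover, $X_{kl}=O(\eta)$ for $l\le2<k$.

Take $\Gamma$ from Lemma 1 at $X$. By (2), the sample correlation matrix $Y$ of any CCV satisfies $\operatorname{tr}(\Gamma Y)\ge0=\operatorname{tr}(\Gamma X)$. So $u$ minimizes this smooth function. Perturbing $u^{[k]}$ by $s_n^{[k]}$ and using $\operatorname{diag}(\Gamma X)=0$ gives

$$\sum_{l=1}^K\Gamma_{kl}\,\widehat{\mathbb E}\{s_n^{[k]}u^{[l]}\}=0. \tag{14}$$

Define

$$\gamma=\sum_{k\ge3}\Gamma_{kk},\qquad\beta=\sum_{k,l\ge3,\ k\ne l}|\Gamma_{kl}|,\qquad\mu=\max_{l\le2<k}|\Gamma_{kl}|.$$

By (13), we may apply (2) to $Y=I$ and to the matrix with off-diagonal entries $-3b\operatorname{sgn}\Gamma_{kl}$. This gives $\Gamma_{kk}\ge0$ and $3b\beta\le\gamma$. Summing $(\Gamma X)_{kk}=0$ over $k\ge3$ gives $\gamma\le2b\beta+O(\eta\mu)\le\frac23\gamma+O(\eta\mu)$. Hence

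$$\gamma+\beta=O(\eta\mu). \tag{15}$$

*Step 4: The lower bound.* If $\mu=0$, then $\Gamma$ vanishes outside its leading $2\times2$ block. Replacing $u^{[3]}$ by the normalized $s_2^{[3]}$ preserves $\operatorname{tr}(\Gamma Y)=0$. By (2), this gives a global maximizer with error one, a contradiction.

So $\mu>0$. Fix a row $k\ge3$ in which $\mu$ is attained. For $n=2,3$,

$$\widehat{\mathbb E}\{s_n^{[k]}u^{[l]}\}=\begin{cases}a_l(\Xi_k)_{nl}+O(\eta\delta),&l\le2,\\ O(\delta+V^{-1/2}),&l\ge3.\end{cases}$$

Insert this into (14) and use (15):

$$\tfrac12c_2V^{-1/2}\mu\le\big\|\Xi_k(a_1\Gamma_{k1},a_2\Gamma_{k2})^{\mathsf T}\big\|=O\big(\eta\mu(\delta+V^{-1/2})\big).$$

Thus $c_3V^{-1/2}\le\eta(\delta+V^{-1/2})$ for a constant $c_3>0$. When $\eta\le c_3/2$, this implies $\delta\ge c_3/(2(1+\varepsilon\sqrt V))$. Choosing $\delta=c/(1+\varepsilon\sqrt V)$ with $c$ small enough gives a contradiction and proves statement 1.

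*Step 5: The upper bounds.* Let $R_0$ correspond to the model $(C_0,I,\dots,I)$. There, Lemma 4 gives

$$f_{\rm gen}(C_u)\le\sum_k(D_1)_{kk}^2(-\log C_0)_{kk}.$$

Each $(-\log C_0)_{kk}$ is positive by strict Jensen, since $(C_0)_{kk}=1$ and $e_k$ is not an eigenvector of $C_0$. So $s_1$ is the only maximizer up to signs. It is nondegenerate by the expansion (8), since $(C_0^{-1})_{kk}>1$.

By compactness and the implicit function theorem, every joint covariance near $R_0$ has a unique global maximizer up to signs, whose leakage is a Lipschitz function of that covariance. This leakage vanishes at $R$, where $\theta=0$ is a critical point by (8). At $\widehat R$ it is therefore $O(V^{-1/2})$, which proves statement 2.

The `maxvar` solution consists of the normalized dataset blocks of the principal eigenvector of the whitened joint covariance [1]. This covariance is within $O(V^{-1/2})$ of $R$. The largest eigenvalue $3/2$ of $R_0$ is simple, so the sample eigenvector is within $O(V^{-1/2})$ of the true one. The latter is supported on $s_1$ and equals the Perron vector $x$ of $C_1$. For small $\varepsilon$, we have $x_1,x_2\ge\frac12$ and $x_k\ge\varepsilon(x_1+x_2)/\lambda_1(C_1)\ge\varepsilon/2$ for $k\ge3$. Dividing by these entries proves statement 3. $\square$

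### G. Proof of Theorem 4

For $X\in\mathcal C$, let $\Omega(X)$ be the skew-symmetric matrix with the same entries as $X$ above the diagonal. The Hermitian pencil $(i\Omega(X),X)$ has eigenvalues $\pm\kappa_j(X)$ with $\kappa_j\ge0$, $j=1,\dots,\lfloor K/2\rfloor$, and an additional zero if $K$ is odd. The matrix $X+\Omega(X)$ is triangular with unit diagonal. Therefore,

$$\frac1{\det X}=\det\big(I+X^{-1}\Omega(X)\big)=\prod_{j=1}^{\lfloor K/2\rfloor}\big(1+\kappa_j(X)^2\big). \tag{16}$$

The second equality is the factorization behind the Ostrowski–Taussky inequality [18].

Since $\Omega(C_u)=\sum_nD_n\Omega(C_n)D_n$, the pencil of $C_u$ is the compression, by the stacked $D_n$, of the direct sum of the pencils of the $C_n$. By the Courant–Fischer theorem, its $j$th largest eigenvalue is at most that of the direct sum. The $\lfloor K/2\rfloor$ largest eigenvalues of the direct sum can be chosen among the $\kappa_j(C_n)$, and they involve at most $m$ different SCVs. Now (16) gives (6).

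For equality, let the only correlation in $C_n$, $n\le m$, be between datasets $2n-1$ and $2n$, and let $u$ select $s_n$ in those datasets and $s_1$ in any remaining ones. Irreducible models come arbitrarily close to this one.

Finally, let $K\le3$, so that there is a single $\kappa$. Under the stated assumptions, $\kappa(C_1)>\kappa(C_n)$ for $n\ge2$. A maximizer $u$ has $\kappa(C_u)=\kappa(C_1)$. If $x\in\mathbb C^K$ is a principal eigenvector of its pencil, equality in the Rayleigh quotient forces $D_nx=0$ for $n\ge2$, and $D_1x$ is a principal eigenvector for $C_1$.

Suppose that the $k$th entry of $D_1x$ vanishes. By (16), deleting row and column $k$ of $C_1$ then does not increase the determinant. By the Schur complement formula, $s_1^{[k]}$ is uncorrelated with the other entries of $s_1$, contradicting irreducibility. So $x$ has no zero entry, and $u$ is pure. The argument repeats at every deflation stage. $\square$
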